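# EXACT ERROR EXPONENTS OF A MINIMIZATION ALGORITHM UNDER RANDOM NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with distinct values on a finite set is minimized under Gaussian noise by maximizing the expected $p$-th power of the improvement. The Gaussian model is nonsingular, and every site is observed initially. After $k$ observations, the estimate of the minimum is too low by a fixed amount with probability $k^{-1-p/2+o(1)}$. It exceeds a level separating the $r$ best values from the rest with probability at least $k^{-rp/2-o(1)}$. This bound is attained for all functions and initial designs if and only if the inverse covariance matrix satisfies an explicit copositivity condition. Under that condition the $j$-th best site, $j\ge2$, is reported with probability $k^{-\min\{(j-1)p/2,\,1+p/2\}+o(1)}$, and no nonsingular model does better. In an example with the Wiener model on $L$ sites, correlation lowers the overestimation exponent from order $L$ to order $\sqrt L$.

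**Key words:** global optimization, random noise, expected improvement, error probability, copositive matrix.

**1. Introduction. Statement of the problem.** Katkauskaitė (1990) established convergence in probability, on a finite set, for a class of minimization algorithms based on a correlated Gaussian model. We ask how fast this convergence can be, and whether large errors are rarer than small ones.

Let $\widehat A=\{a_i,\ i=\overline{1,L}\}$, $L\ge2$. The values $f_i=f(a_i)$ are fixed and distinct, and for the analysis the sites are numbered so that $f_1<\dots<f_L$. The observation errors are independent $N(0,\sigma^2)$ variables with known $\sigma>0$. The model $\xi$ is centred Gaussian with a positive definite covariance matrix $R$ on $\widehat A$. The search starts with a fixed finite initial design containing every site at least once, and continues by the rule

$$x_{k+1}=\arg\max_{x\in\widehat A}M_k\big(y_{0k}-\xi(x)\big)_+^p,\qquad y_{0k}=\min_{x\in\widehat A}M_k\xi(x).\tag{1}$$

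Here $p>0$, $M_k$ is the conditional expectation in the model given $k$ observations, and ties are resolved in a fixed order. The number of the site attaining $y_{0k}$ is denoted by $J_k$. These assumptions hold throughout. Probabilities refer to the noise only, and $k\to\infty$ with everything else fixed.

Rule (1) is Katkauskaitė's algorithm with a power utility (see also Schonlau et al., 1998). For $p=1$ it is her basic algorithm, now called expected improvement.

For $p=1$ and an uncorrelated model, Ryzhov (2016) showed that each inferior site receives a number of observations of order $\ln k$. Qin et al. (2017) studied the resulting inefficiency and a remedy. Wang et al. (2025) bounded the regret when $f$ is drawn from the model. Limiting allocations, however, do not determine the error probabilities of an adaptive rule (see Li and Wan, 2026). Komiyama (2022) obtained a polynomial lower bound, on a particular instance, for the Bayes optimal rule.

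The closest work is that of Fan and Glynn (2021). For the KL-UCB rule with Gaussian arms, they show that the $j$-th best arm takes a fixed fraction of the budget with probability $k^{-(j-1)+o(1)}$, because the better arms look bad at the start. Our lower bounds use this mechanism and the change of measure of Lai and Robbins (1985).

Two further effects govern (1). First, correlation can make it cheaper to hide several good sites together. Put $Q=R^{-1}$, $q_i=Q_{ii}$ and $H=2Q-\operatorname{diag}(q_1,\dots,q_L)$. We show that this effect is absent, for all functions and initial designs, exactly when

$$v^THv\ge0\quad\text{for every }v\in[0,\infty)^L\text{ with at least one zero coordinate.}\tag{C}$$

Uncorrelated models satisfy (C). For $L=3$, it says that no partial correlation $-Q_{ij}/\sqrt{q_iq_j}$ exceeds $1/2$.

Second, a bad site can take the lead just before the search stops, and the exponent of this event does not depend on how bad the site is. For $p=1$, under (C), the second and third best sites are reported with probabilities $k^{-1/2+o(1)}$ and $k^{-1+o(1)}$, and **every** worse site with probability $k^{-3/2+o(1)}$.

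When (C) fails, the underestimation exponent is still found exactly, but in general we give only bounds for the other exponents.

**2. Properties of the parameters of the algorithm.** By rescaling, take $\sigma=1$ in all proofs. Put $\lambda=p\ln k$, so that $e^{-\lambda/2}=k^{-p/2}$. The letters $c,C$ denote positive constants independent of $k$, and $k$ is assumed large.

Write the $n$-th observation at site $i$ as $f_i+\varepsilon_{in}$, and put $W_i(n)=\varepsilon_{i1}+\dots+\varepsilon_{in}$. For counts $n_i\ge1$, let $N=\operatorname{diag}(n_i)$ and let $\widehat z$ be the vector of sample means. The conditional covariance matrix, means and variances are

$$\Sigma=(Q+N)^{-1},\qquad m=\Sigma N\widehat z,\qquad s_i=\Sigma_{ii}.$$

The Schur complement formula and the relations $\|\Sigma\|\le1$, $N\Sigma=I-Q\Sigma$, $N(m-\widehat z)=-Qm$ give, with $C$ depending only on $Q$,

$$n_i\le s_i^{-1}\le n_i+q_i,\qquad s_i^{-1}\ge n_i+q_i-\frac{C}{\min_hn_h},\qquad|\Sigma_{ih}|\le\frac C{n_i},\tag{2}$$

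$$|m|\le C|\widehat z|,\qquad|m_i-\widehat z_i|\le C|\widehat z|/n_i.\tag{3}$$

Put $y=\min_im_i$ and $g_i=(m_i-y)/\sqrt{s_i}$. A site with $g_i=0$ is a *leader*. At moment $t$, that is, after $t$ observations, rule (1) selects a site with the largest *index*

$$U_i=s_i^{p/2}\psi(g_i),\qquad\psi(g)=\frac1{\sqrt{2\pi}}\int_0^\infty x^pe^{-(x+g)^2/2}dx.$$

For $g\ge0$ we have $\psi(g)\le\psi(0)e^{-g^2/2}$ and

$$\ln\psi(g)=-g^2/2+O(\ln(2+g)),\qquad c\le-(\ln\psi)'(g)\le C(1+g).\tag{4}$$

Three consequences will be used at moments $t\le k$.

*P1.* A leader has index at least $ck^{-p/2}$. Hence the selected site has $g_i^2\le\lambda+C$.

*P2.* If $i$ is selected, all indices are at most $Cn_i^{-p/2}$. Every leader $b$ then has $s_b\le s_i$, and so $n_b\ge n_i-C$.

*P3.* While the sample means are bounded, a site with bounded count has an index bounded away from zero.

For a finitely supported shift $h$ of the noise array,

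$$P\{\varepsilon\in E\}=M\,\mathbf 1\{\varepsilon+h\in E\}\,e^{-\langle h,\varepsilon\rangle-|h|^2/2}.$$

Therefore

$$P\{\varepsilon+h\in E\}\ge c\quad\Longrightarrow\quad P\{\varepsilon\in E\}\ge\tfrac c2e^{-|h|^2/2-C|h|},\tag{5}$$

$$P\{\varepsilon\in E,\ \langle h,\varepsilon\rangle\ge|h|^2\}\le e^{-|h|^2/2}P\{\varepsilon+h\in E\}.\tag{6}$$

Let $X_i=\max_{n\le k}|W_i(n)|/\sqrt n$. Doob's inequality on geometric blocks gives $P\{X_i\ge x\}\le C_\vartheta(\ln k)e^{-\vartheta x^2/2}$ for each $0<\vartheta<1$. The $X_i$ are independent, so the exponential Chebyshev inequality gives, for fixed $\kappa>0$,

$$P\{|X|^2\ge\kappa\lambda\}\le k^{-\kappa p/2+o(1)}.\tag{7}$$

Let $\Omega_k$ be the event that $|X|$ and all $|\varepsilon_{in}|$, $n\le k$, are at most $C\sqrt\lambda$. Choose $C$ so large that $P(\Omega_k^c)\le k^{-1-Lp}$, which is negligible in all upper bounds below. On $\Omega_k$, by (3),

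$$|\widehat z|\le C\sqrt\lambda,\qquad|m_i-f_i|\le C\sqrt{\lambda/n_i}.\tag{8}$$

**Lemma 1.** On $\Omega_k$, suppose that a site $b$ with $n_b\ge\lambda^3$ is selected at a moment $t\le k$. Then $b$ is the only leader, and for $i\ne b$:

(a) if $n_i\ge\lambda^2$, then $i>b$, $m_i-y\ge c$, and $i$ is not selected at the moments $t,\dots,k$;

(b) if $n_i<\lambda^2$, then $g_i\ge1$; if also $n_b\ge k/(2L)$, then $g_i\ge(1-o(1))\sqrt\lambda$.

**Proof.** By (8), a site with count at least $\lambda^2$ has $m_i=f_i+o(1)$. Of two such sites, the worse one has $g_i\ge c\lambda$ at all remaining moments up to $k$. It cannot lead, and by P1 it cannot be selected. By P2, every leader at moment $t$ has count at least $\lambda^2$. This gives the first assertion and (a). In case (b), P2 gives $\psi(g_i)\le C(\lambda^2/n_b)^{p/2}$, and (4) applies. ∎

**3. Overestimation of the minimum.** Fix $1\le r<L$ and a level $\tau\in(f_r,f_{r+1})$. Let $B=\{1,\dots,r\}$, let $Q_B$ be the corresponding principal submatrix of $Q$, and put

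$$\kappa_B=\max\{1,\ \operatorname{tr}(I+\sigma^2Q_B)^{-1}\}.$$

Denote by $\beta_k$ a site with the largest count at moment $k$.

**Lemma 2.** We have $P\{\beta_k>r\}\le k^{-\kappa_Bp/2+o(1)}$. Under (C), $\kappa_B$ may be replaced by $r$.

**Proof.** Work on $\Omega_k\cap\{\beta_k>r\}$, at the last moment before $k$ when $b=\beta_k$ is selected. By Lemma 1, $y=m_b=f_b+o(1)$, and $g_i\ge(1-o(1))\sqrt\lambda$ for all $i\in B$. Put $d=m-f$. Since $f_i<y$ on $B$,

$$d_i^2\ge(1-o(1))\lambda s_i,\qquad i\in B.\tag{9}$$

The vector $W=(W_i(n_i))$ equals $Nd+Qm$, and $|d|=O(\sqrt\lambda)$. Hence

$$|X|^2\ge W^TN^{-1}W\ge d^TNd+2d^TQm=d^T(N+2Q)d-O(\sqrt\lambda).$$

The last quadratic form is at least $d^T\Sigma^{-1}d\ge d_1^2/s_1$. It is also at least $\sum_Bn_id_i^2$, and

$$\sum_Bn_is_i\ge\operatorname{tr}N_B(Q_B+N_B)^{-1}=r-\operatorname{tr}Q_B(Q_B+N_B)^{-1}\ge\operatorname{tr}(Q_B+I)^{-1}.$$

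So (9) gives $|X|^2\ge(\kappa_B-o(1))\lambda$.

Under (C), write instead

$$d^T(N+2Q)d=\sum_i(n_i+q_i)d_i^2+d^THd.$$

By (2) and (9), the sum is at least $(r-o(1))\lambda$. The vector $v=(m_i-y)_i$ is nonnegative, $v_b=0$, and $d-v$ is bounded. Thus $d^THd\ge-O(\sqrt\lambda)$, and $|X|^2\ge(r-o(1))\lambda$. Both assertions now follow from (7). ∎

The next construction hides the sites of $B$ using a bounded number of observations. The same form $v^THv$ appears in its cost.

**Lemma 3.** Let $v$ be positive on $B$ and zero elsewhere. There is $K=K(Q,v)$ with the following property. For each initial design there is an integer $T\ge0$, equal to zero if the design has at least $K$ observations at site $r+1$, such that for every $\delta\in(0,1)$ and every sufficiently large fixed $\nu$,

$$P\{J_k=r+1,\ y_{0k}>\tau\}\ge k^{-\kappa p/2-o(1)},$$

$$\kappa=r+\frac{v^THv+T|v|^2+2\delta\sum_iv_i}{\nu}+O(\nu^{-2}).$$

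**Proof.** Almost surely the sample means are bounded, so by P2 and P3 every site is observed infinitely often. Given $K$, to be fixed below, take $T=0$ if the design has at least $K$ observations at site $r+1$. Otherwise choose $T$ so that this site has at least $K$ observations by moment $T$ with probability at least $3/4$. Intersect this event with

$$\{|W_i(n)|\le C_0n^{3/4}\text{ for all }i,n\}.$$

For large $C_0$ the intersection has probability at least $1/2$. We follow the algorithm when noise from this event is shifted as follows.

Put $\alpha=\sqrt{\lambda/\nu}$ and, for $i\in B$,

$$n_i^*=\lceil\nu/v_i^2\rceil,\qquad h_i=\sqrt{\lambda(n_i^*+q_i)}+\alpha\Big(\delta+\sum_{j\ne i}Q_{ij}v_j\Big).$$

Add $h_i/(n_i^*-T)=\alpha(v_i+O(1/\nu))$ to the observations numbered $T+1,\dots,n_i^*$ at site $i$. The first $T$ steps of the search are unchanged. Expansion in $1/\nu$ shows that the squared norm of the shift, $\sum_Bh_i^2/(n_i^*-T)$, equals $\kappa\lambda$ with $\kappa$ as stated. By (5), it suffices to show that the shifted run has $J_k=r+1$ and $y_{0k}>\tau$. The constants below do not depend on $\nu$, and $k$ is large in terms of $\nu$.

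Call a state *admissible* if $n_i\le n_i^*$ on $B$. In such a state $|\widehat z|\le2\alpha|v|$, and (3) gives

$$m_j=\alpha v_j+O(\alpha/n_j)+O(1),\qquad j=\overline{1,L}.\tag{10}$$

Outside $B$ the constant in $O(\alpha/n_j)$ depends only on $Q$ and $v$. Fix $K$ so that $n_{r+1}\ge K$ implies $m_{r+1}\le\frac14\alpha\min_Bv_i$ for large $k$.

We claim that in an admissible state with all indices $O(k^{-p/8})$,

$$y=O(1),\qquad n_j\ge c\nu\ \ (j\in B),\qquad n_j\ge c\lambda\ \ (j\notin B).\tag{11}$$

Indeed, a leader has count at least $ck^{1/4}$, so it lies outside $B$ and $y=O(1)$. By (4), each site with $n_j\le\lambda$ has $g_j^2\ge\lambda/5$. On the other hand, (10) gives $g_j^2\le Cn_j\lambda/\nu$ on $B$, and $g_j^2\le C(n_j+\lambda/\nu)$ outside $B$. For large $\nu$ this proves (11).

Suppose that $i\in B$ is selected in an admissible state with $n_i=n_i^*$. Then $n_{r+1}\ge K$, so $m_i-y\ge\alpha v_i/2$ and $g_i\ge\sqrt\lambda/2$. All indices are therefore $O(k^{-p/8})$, and (11) holds. It gives $m_j=\alpha(v_j+O(1/\nu))$ for all $j$ and, by (2), $s_i^{-1}=n_i^*+q_i+O(1/\nu)$. Row $i$ of $(Q+N)m=N\widehat z$ now yields

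$$(n_i^*+q_i)(m_i-y)=\sqrt{\lambda(n_i^*+q_i)}+\alpha(\delta+O(1/\nu)).$$

Hence $g_i=\sqrt\lambda\,(1+\delta v_i/\nu+O(\nu^{-2}))$, which contradicts P1 for large $\nu$.

So the run remains admissible up to moment $k$. By P2, (11) holds at the last selection of $\beta_k$, and its bounds on the counts persist. At moment $k$ we thus have $m_j\ge\alpha v_j/2\to\infty$ on $B$, and $m_j=f_j+o(1)$ outside $B$ by (3). ∎

**Theorem 1.** Under the assumptions of Section 1, for $f_r<\tau<f_{r+1}$,

$$k^{-rp/2-o(1)}\le P\{y_{0k}>\tau\}\le k^{-\kappa_Bp/2+o(1)}.$$

**Proof.** For the lower bound, let $\nu\to\infty$ in Lemma 3. On $\Omega_k$, the inequality $y_{0k}>\tau$ implies $\beta_k>r$ by (8), so Lemma 2 gives the upper bound. ∎

**Theorem 2.** Fix $R$, $\sigma$ and $p$. The equality

$$P\{y_{0k}>\tau\}=k^{-rp/2+o(1)},\qquad f_r<\tau<f_{r+1},$$

holds for all functions with distinct values, all $r<L$ and all initial designs containing every site if and only if (C) holds.

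**Proof.** Sufficiency follows as in Theorem 1, using the second assertion of Lemma 2. Conversely, let $v$ violate (C). Take any $f$ whose smallest values lie exactly on the support of $v$, and any design with at least $K$ observations at every site. Then $T=0$ in Lemma 3. Since $v^THv<0$, a small $\delta$ and a large $\nu$ give $\kappa<r$. ∎

**4. Underestimation of the minimum and the choice of a site.** A leader whose value is underestimated is sampled and soon corrected. For the error to be present at moment $k$, it must arise just before that moment. This costs an additional factor $1/k$.

**Lemma 4.** For every $\gamma>0$, $\ P\{y_{0k}\le f_{J_k}-\gamma\}\le k^{-1-p/2+o(1)}$.

**Proof.** Work on the intersection of this event with $\Omega_k$, and put $j=J_k$. By (8), the final count of $j$ is $O(\lambda)$.

*Switching moments.* List the sites with final count at least $\lambda^3+1$ as $b_1,\dots,b_{L'}$, in the order of the times $t_1<\dots<t_{L'}\le k$ of their last observations. Let $w_l$ be the final count of $b_l$, and let $i_l$ be the site selected at moment $t_l$. Then $i_l\ne b_l$; for $t_l=k$ this follows from P2, since $j$ leads.

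Apply Lemma 1 at moment $t_l-1$. It shows that $i_l$ has count less than $\lambda^2$, and that at moment $t_l$ every count is either less than $\lambda^2$ or final. It also gives $m_i-m_{b_l}\ge c/\lambda$ for $i\ne b_l$ at moment $t_l-1$.

An observation $z$ at site $b$ adds $\Sigma_{ib}(z-m_b)/(1+s_b)$ to $m_i$ and subtracts $\Sigma_{ib}^2/(1+s_b)\le s_is_b$ from $s_i$. So the last observation at $b_l$ changes all means by $O(\sqrt\lambda/w_l)$ and all variances by factors $1+O(1/w_l)$. Thus $b_l$ remains the leader, and $g_{i_l}$, which is $O(\sqrt\lambda)$ by P1, changes by $O(\lambda^{3/2}/w_l)$.

At this step $\ln(U_{i_l}/U_{b_l})$ passes from a nonpositive to a nonnegative value. By (4), its new value lies in $[0,C\lambda^2/w_l]$. By (4) again, the difference

$$\Delta_l=m_{i_l}-m_{b_l}\quad\text{at moment }t_l$$

lies in an interval of length $C\lambda^2/w_l$ determined by the two sites and the counts.

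A *pattern* consists of $j$, the sites $b_l,i_l$, and the count vectors at $t_1,\dots,t_{L'},k$. For given $(w_l)$ there are $\lambda^{O(1)}$ possible patterns. Fix one. Evaluated at its count vectors, the $\Delta_l$ are affine functions of the noise.

*Joint density.* Let $N^l,\Sigma^l$ correspond to $t_l$, with $N^0=0$, and let $e_i$ be the coordinate vectors. For $\chi\in\mathbb R^{L'}$ put

$$u_l=\Sigma^l(e_{i_l}-e_{b_l}),\qquad G_l=\sum_{h\ge l}\chi_hu_h,\qquad G_{L'+1}=0.$$

The variance of $\sum_l\chi_l\Delta_l$ is $\sum_lG_l^T(N^l-N^{l-1})G_l$. Suppose it is at most one. Then $|G_1|\le1$, since $N^1\ge I$. Also $|(G_{l+1})_{i_l}|\le1$, since for $l<L'$ site $i_l$ is observed at time $t_l+1\le t_{l+1}$.

By (2), $(u_l)_{i_l}\ge c\lambda^{-2}$, and $|u_l|\le2$. From $\chi_lu_l=G_l-G_{l+1}$ we obtain

$$|\chi_l|\le C\lambda^2(|G_l|+1),\qquad|G_{l+1}|\le|G_l|+2|\chi_l|.$$

By induction, $|\chi|\le\lambda^{O(1)}$. So the covariance matrix of $(\Delta_l)$ has least eigenvalue at least $\lambda^{-O(1)}$. Under any shift of the noise, all $\Delta_l$ therefore fall in their intervals with probability at most $\lambda^{O(1)}\prod_lw_l^{-1}$.

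*A large deviation.* Choose $l$ with $b_l=b=\beta_k$. Let $n\le n'$ be the counts of $j$ at $t_l$ and at $k$. Lemma 1, the one-step bounds above and (8) give

$$m_j-f_b\ge(1-o(1))\sqrt{\lambda s_j}\ \text{ at }t_l,\qquad m_j-f_b\le k^{-1/3}\ \text{ at }k.$$

If $n\le\sqrt\lambda$, use the first inequality alone. At fixed counts, $m_j$ has bounded expectation and variance $(\Sigma N\Sigma)_{jj}\le s_j$, while $\lambda s_j\to\infty$.

If $n>\sqrt\lambda$, then (3) turns the two inequalities into

$$W_j(n)+n(f_j-f_b)\ge(1-o(1))\sqrt{\lambda n},\qquad W_j(n')+n'(f_j-f_b)\le C\sqrt\lambda.$$

Hence $W_j(n)-\frac n{n'}W_j(n')\ge(1-o(1))\sqrt{\lambda n}$. The left side is centred and has variance at most $n$.

In either case the noise lies in a half-space, determined by the pattern, at distance at least $(1-o(1))\sqrt\lambda$ from the origin. By (6), the pattern contributes at most $k^{-p/2+o(1)}\prod_lw_l^{-1}$, uniformly over patterns.

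Finally, $\sum_lw_l=k-O(\lambda^3)$. The largest $w_l$ is at least $k/L$ and, given the others, has $O(\lambda^3)$ possible values. Each of the others contributes a harmonic sum $O(\ln k)$. The total is at most $k^{-1-p/2+o(1)}$. ∎

**Lemma 5.** For every $j\ge2$ and $\tau<f_1$, $\ P\{J_k=j,\ y_{0k}<\tau\}\ge k^{-1-p/2-o(1)}$.

**Proof.** Fix $\delta\in(0,1)$ and $D>\max\{f_j-f_1,\ f_1-\tau+1\}$. Put $D_j=D$ and $D_i=f_i-f_1$ for $i\ne1,j$. For $i\ge2$ define

$$Y_i(n)=n(f_i-f_1)+W_i(n),\qquad V_i(n)=Y_i(n)/\sqrt n,$$

$$\bar n_i=1+\min\{n:V_i(n)\ge\sqrt\lambda-\delta\}.$$

Put $n'=\lceil4\lambda/D\rceil$ and $\bar n_1=k-n'-\sum_{i\ge2}\bar n_i$. Let $F(n)$ be $\ln(U_j/U_1)$ at the count vector $(n,\bar n_2,\dots,\bar n_L)$. With $C_0$ large, impose the following conditions in order.

1. For $i\ge2$ and $n<\bar n_i$: $\ |Y_i(n)-nD_i|\le C_0n^{3/4}$ and $|Y_i(n)-Y_i(n-1)-D_i|\le C_0n^{1/4}$.
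2. For $i\ne1,j$: $\ V_i(\bar n_i)-\sqrt\lambda\in[\delta,2\delta]$.
3. $|W_1(n)|\le C_0n^{3/4}$ for all $n$, and $W_1(\bar n_1)-W_1(n)\ge-(\bar n_1-n)\lambda^{-2}$ for $k/2\le n\le\bar n_1$.
4. $|V_j(\bar n_j)-\sqrt\lambda|\le\delta$ and $0<F(\bar n_1)<p/(4k)$.
5. $V_j(\bar n_j+1)-\sqrt\lambda\in[-2\delta,-\delta]$, and the next $n'-1$ observations at $j$ lie in $[\tau-2,\tau-1]$.

Condition 1 gives $\bar n_i\sim\lambda/D_i^2$ and $V_i(\bar n_i-1)=\sqrt\lambda-\delta+o(1)$. All sample means covered by the conditions are bounded. At such counts, with $k^{0.9}\le n_1\le k$, relations (2)–(4) give $m_1=f_1+O(k^{-1/5})$ and, for $i\ge2$,

$$\frac{m_i-m_1}{\sqrt{s_i}}=V_i(n_i)+O(n_i^{-1/2}),\qquad\ln U_i=-g_i^2/2+O(\ln\lambda).\tag{12}$$

*Probability of the conditions.* In this part, $C_1$ is independent of $\delta$ and $D$. Condition 1 has probability at least $1/2$ for each $i\ne j$. For $i=j$, shift the first $(1+o(1))\lambda/D^2$ observations by $D-(f_j-f_1)<D$. Then (5) gives probability at least $e^{-\lambda/2}$.

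Each $\bar n_i-1$ is a stopping time for the observations at site $i$. Condition 2 prescribes one further observation of size at most $C_1\delta\sqrt\lambda$ at each site concerned, so it has conditional probability at least $e^{-C_1\delta^2\lambda}$. Likewise, condition 5 has conditional probability at least $e^{-C_1(\delta^2+1/D)\lambda}$.

In condition 3, read the increments backwards from $\bar n_1$. A Gaussian walk with drift $\lambda^{-2}$ stays nonnegative with probability at least $c\lambda^{-2}$: require its first step to exceed one and apply the exponential martingale inequality. The bound on $|W_1(n)|$ for $n\le k/2$ is independent of these increments, and its failure for $n>k/2$ has probability $o(\lambda^{-2})$. So condition 3 has conditional probability at least $c\lambda^{-2}$.

In condition 4, vary the observation numbered $\bar n_j$ at site $j$. As $V_j(\bar n_j)$ runs through $[\sqrt\lambda-\delta,\sqrt\lambda+\delta]$, (12) shows that $F(\bar n_1)$ passes from large positive to large negative values. By (2) and (4), its derivative with respect to this observation is bounded. The permitted values thus have measure at least $c/k$ and conditional probability at least $ck^{-1}e^{-C_1\delta^2\lambda}$. For these values, $V_j(\bar n_j)=\sqrt\lambda+o(1)$.

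Altogether the conditions have probability at least $k^{-1-p/2-C_1p(\delta^2+1/D)-o(1)}$. As $\delta$ and $1/D$ are arbitrarily small, it remains to show that they imply the required event.

*No early crossing.* We claim that

$$F(n)<0\quad\text{for }k^{0.9}\le n<\bar n_1.\tag{13}$$

Eliminating the coordinates $2,\dots,L$ from the conditional distribution gives

$$s_1=\frac1{n+\omega},\qquad m_1=f_1+\frac{W_1(n)+\omega'}{n+\omega},\qquad m_j=m^0+\rho m_1,\qquad s_j=s^0+\rho^2s_1.$$

Here $\omega,\omega',m^0,s^0,\rho$ do not depend on $n$, while $\omega,\omega'=O(1)$ and $\rho=O(1/\lambda)$.

Let $n=\bar n_1-u\ge k/2$. Condition 3 gives $m_1(n)-m_1(\bar n_1)\le Cu/(k\lambda^2)$, and $s_j$ changes by a factor $1+O(u/k^2)$. Hence $g_j(n)\ge g_j(\bar n_1)-Cu/(k\lambda^{3/2})$. By (4),

$$F(n)\le F(\bar n_1)+\frac{Cu}{k\lambda}-\frac{pu}{3k}<0.$$

For $k^{0.9}\le n<k/2$, the term $\ln\psi(g_j)$ changes by $o(1)$, whereas $\frac p2\ln(s_j/s_1)$ is smaller by at least $p/4$. This proves (13).

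*The run.* Call a site $i\ge2$ *complete* if $n_i=\bar n_i$, and *incomplete* if $n_i<\bar n_i$. Suppose no complete site has yet been selected, and a site with count at least $c\lambda$ is selected. By P2 and P3, all counts then tend to infinity with $k$. So $m_1=f_1+o(1)$, $m_i=f_1+D_i+o(1)$ for $i\ge2$, and site 1 leads. If also $n_1\ge k^{0.9}$, then (12) gives

$$\ln(k^{p/2}U_i)\ \begin{cases}\ge\delta\sqrt\lambda/2,&i\text{ incomplete},\\ \le-\delta\sqrt\lambda/2,&i\ne j\text{ complete},\\ =o(\sqrt\lambda),&i=j\text{ complete}.\end{cases}\tag{14}$$

Suppose that a complete site $i$ is first selected before moment $k-n'$. Then $g_i\sim\sqrt\lambda$, and $U_1\le U_i$ forces $n_1\ge k^{0.9}$. By P1 and (14), $i=j$ and all sites $2,\dots,L$ are complete. But then $n_1<\bar n_1$, contrary to (13).

Hence $n_1\ge\bar n_1$ at moment $k-n'$. At the last selection of site 1 before that moment, all indices were $O(k^{-p/2})$, so by (14) no site was incomplete. The count vector at moment $k-n'$ is therefore $\bar n$, and $j$ is selected by condition 4 and (14).

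From then on, condition 5 keeps $V_j\le\sqrt\lambda-\delta$, and only 1 or $j$ can lead. By (12), $k^{p/2}U_j\to\infty$, while the other indices are $O(k^{-p/2})$. So all the last $n'$ observations are made at $j$. At moment $k$,

$$n_j(\widehat z_j-\tau)\le\bar n_j(D+f_1-\tau+o(1))-(n'-1)\le-(2-o(1))\lambda/D,$$

and $n_j\le(5+o(1))\lambda/D$. By (3), $m_j<\tau$, whereas the other means are at least $f_1-o(1)$. ∎

**Theorem 3.** Under the assumptions of Section 1, for every $\tau<f_1$ and every $j=\overline{2,L}$,

$$P\{y_{0k}<\tau\}=k^{-1-p/2+o(1)},$$

$$P\{J_k=j\}\ge k^{-\min\{(j-1)p/2,\ 1+p/2\}+o(1)}.$$

The second relation is an equality if (C) holds or $j=2$.

**Proof.** Lemmas 4 and 5 give the first relation. Lemma 3 with $r=j-1$ and $\nu\to\infty$, together with Lemma 5, gives the second. For the reverse inequality, suppose $J_k=j$ on $\Omega_k$. Either $\beta_k\ge j$, and Lemma 2 applies with $r=j-1$, or $y_{0k}\le f_{j-1}+o(1)$ by (8), and Lemma 4 applies. ∎

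**5. Construction of an example with the Wiener model.** The one-dimensional predecessor of Katkauskaitė's algorithm used the Wiener process (Žilinskas, 1986). For this model the loss due to correlation is unbounded as the lattice is refined, and the exponent $\kappa_B$ of Theorem 1 has the correct order.

**Theorem 4.** Let $L=2r$, $a_i=i/L$, $R_{ij}=\min(a_i,a_j)$, $\sigma=1$, $f(x)=x-1$ and $f_r<\tau<f_{r+1}$. Let the initial design have one observation at each site. There are absolute constants $c_*,C_*>0$ such that, for each sufficiently large $L$ and all sufficiently large $k$,

$$k^{-C_*p\sqrt L}\le P\{y_{0k}>\tau\}\le k^{-c_*p\sqrt L}.$$

With an uncorrelated model, the same probability is $k^{-pL/4+o(1)}$.

**Proof.** The last assertion is a case of Theorem 2. For the Wiener model, $Q/L$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Put $\Gamma=(Q_B+I)^{-1}$ and define $\gamma>0$ by $2\cosh\gamma=2+1/L$, so that $\gamma\sim L^{-1/2}$. For $i\le h\le r$,

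$$\Gamma_{ih}=\frac{\sinh(\gamma i)\sinh(\gamma(r+1-h))}{L\sinh\gamma\,\sinh(\gamma(r+1))}.$$

Write $\partial_i=\min(i,r+1-i)$. With absolute constants, $\Gamma_{ii}\ge c\min(\partial_i,\sqrt L)/L$. Also $\Gamma_{hi}/\Gamma_{ii}\ge c$ for the $\lfloor\sqrt L\rfloor$ sites $h$ next to $i$ in the direction of the farther end of $B$. The first estimate gives $\operatorname{tr}\Gamma\ge c\sqrt L$, and Theorem 1 yields the upper bound.

For the lower bound, consider the event that all sample means are bounded by a large constant and those outside $B$ always exceed $\tau$. It has positive probability, independent of $k$. Shift the first observation at $h\in B$ by

$$\theta_h=A\sqrt\lambda\ \text{ if }\partial_h\le2\sqrt L,\qquad\theta_h=AL^{-1/4}\sqrt\lambda\ \text{ otherwise},$$

and put $\theta_h=0$ outside $B$. Then $|\theta|^2\le5A^2\sqrt L\,\lambda$. In the shifted run $m=\mu+O(1)$ as $k\to\infty$, where $\mu=\Sigma\theta$.

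Consider any state in which the counts on $B$ equal one. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Fix $i\in B$. The sequences $\Sigma_{hi}/\Sigma_{ii}$ and $\Gamma_{hi}/\Gamma_{ii}$ satisfy the same recurrence on $B\setminus\{i\}$ and equal one at $h=i$. At $h=r+1$ the first is nonnegative and the second has boundary value zero. So the first dominates the second on $B$. Since $s_i\ge\Gamma_{ii}$,

$$\frac{\mu_i}{\sqrt{s_i}}\ge\sqrt{\Gamma_{ii}}\sum_{h\in B}\theta_h\frac{\Gamma_{hi}}{\Gamma_{ii}}\ge cA\sqrt\lambda,$$

as is seen separately for $\partial_i\le\sqrt L$ and $\partial_i>\sqrt L$. Choose the absolute constant $A$ so that $cA\ge4$.

Next, $(Q+I)^{-1}-\Sigma=(Q+I)^{-1}(N-I)\Sigma$ is entrywise nonnegative. Hence, for $h\in B$,

$$\Sigma_{hL}\le\big((Q+I)^{-1}\big)_{hL}\le\frac{\sinh(\gamma h)}{\sinh(\gamma L)}\le e^{-\gamma L/2}.$$

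For large $L$ it follows that $\mu_L\le\sqrt{\lambda/(2L+1)}\le\sqrt{\lambda s_i}$. Since $y\le m_L$, we get $g_i\ge3\sqrt\lambda-O(1)$. By P1, no site of $B$ is selected between the initial design and moment $k$.

All shifted sample means therefore exceed $\tau$. As $\tau<0$ and $Q\mathbf 1\ge0$, the vector

$$m-\tau\mathbf 1=\Sigma\big(N(\widehat z-\tau\mathbf 1)-\tau Q\mathbf 1\big)$$

has positive coordinates, so $y_{0k}>\tau$. Inequality (5) gives the lower bound. ∎
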